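\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\ka}{\kappa}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\spn}{\operatorname{span}}

\title[Convex optimization with a sparse minimizer]{Near-Optimal Deterministic Strategies for Smooth, Uniformly Convex Optimization with a Sparse Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $E$ be a smooth, strongly convex function with condition number $\ka$ on an infinite-dimensional Hilbert space, and let its minimizer be $s$-sparse in a given orthonormal basis. For $\ka$ above an absolute constant and $L\ge4$, we show that the worst-case number of evaluations of $E$ and $E'$ that a deterministic algorithm needs to reduce the error by the factor $2^{-L}$ is
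$$
\min\bigl\{\sqrt\ka\,L,\ \ sL+(\ka s)^{1/3}\min\{s,L\}^{2/3}\bigr\},
$$
up to a factor $O(\log\ka)$. The order is exact, for all these $L$, when $s\le\ka^{1/3}/\log^2\ka$. We also find the exact order of the optimal error after $m\ge s$ evaluations when the exponents of smoothness and of uniform convexity differ.

\noindent
{\bf Key Words:} Sparse Minimizers, Convex Optimization, Oracle Complexity, Rates of Convergence.
\end{abstract}
\maketitle

\section{Introduction}

Many high-dimensional convex problems have a solution that involves only a few basis elements. We ask how much work this knowledge can save. Let $H$ be a real Hilbert space with an orthonormal basis $\{\varphi_j\}_{j=1}^\infty$, and let $\Sigma_s$ be the set of vectors with at most $s$ nonzero coefficients. Let $E:H\to\mathbb R$ be convex and Fr\'echet differentiable, with a minimizer $\bar x$. We write
$$
e(x):=E(x)-E(\bar x),\qquad \Omega:=\{x:\ E(x)\le E(0)\},
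$$
$$
D_E(x',x):=E(x')-E(x)-\lan E'(x),x'-x\ran,
$$
and fix $\alpha,\beta>0$ and $1<q\le2\le p<\infty$. We work under two assumptions.

\vskip .1in
\noindent
{\bf Condition 1:} $D_E(x',x)\le\alpha\|x'-x\|^q$ for all $x,x'\in H$.

\vskip .1in
\noindent
{\bf Condition 2:} $D_E(x',x)\ge\beta\|x'-x\|^p$ for all $x,x'\in\Omega$.

\vskip .1in
\noindent
The class of such functions with $\bar x\in\Sigma_s$ is denoted by $\cF_s$. When $p=q=2$, we put $\ka:=\alpha/\beta$.

This setting comes from Nguyen and Petrova \cite{NP}, who need Condition 1 only near $\Omega$. They proved that the error of Orthogonal Matching Pursuit, OMP(co), after $m$ steps is at most
\begin{equation}\label{np}
\Bigl(1-\frac1{\ka s}\Bigr)^{m-1}e(0)\quad(p=q=2),\qquad
C\bigl(s^{q/2}m^{1-q}\bigr)^{\frac p{p-q}}\quad(p>q).
\end{equation}
These estimates do not involve the dimension. Our aim is to find the best dimension-free estimates for $\cF_s$.

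A {\it call} at $x\in H$ returns $E(x)$ and $E'(x)$. An {\it algorithm} knows the parameters of the class, makes calls at points that depend deterministically on the earlier answers, and outputs a point $\hat x\in H$. For $p=q=2$, let $\cN(s,\ka,L)$ be the least number of calls with which an algorithm can guarantee $e(\hat x)\le2^{-L}e(0)$ for all $E\in\cF_s$.

Our main result, Theorem \ref{main}, determines $\cN$ within a factor $O(\log\ka)$ for all $s\ge1$, $\ka\ge130^2$ and $L\ge4$. If in addition $s\le\ka^{1/3}/\log^2\ka$, it gives, with absolute constants,
\begin{equation}\label{three}
\cN(s,\ka,L)\asymp
\begin{cases}
(\ka s)^{1/3}L^{2/3}, & L\le s,\\
s\,\ka^{1/3}, & s\le L\le\ka^{1/3},\\
sL, & L\ge\ka^{1/3}.
\end{cases}
\end{equation}
Thus the optimal convergence is not geometric. In the first range the logarithm of the relative error after $m$ calls is of order $-m^{3/2}/\sqrt{\ka s}$. The condition number accounts for $O(s\ka^{1/3})$ calls in total, whatever the accuracy. In the last range the problem is no harder than if the support were given.

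The upper bounds are stable. Without any sparsity assumption on $\bar x$, the same algorithms satisfy the Lebesgue-type inequality $e(\hat x)\le\max\{2^{-L}e(0),\,4\inf_{\Sigma_s}e\}$ (Theorem \ref{upper}). For $p>q$ and $m\ge s$, Theorem \ref{pq} shows that the optimal error after $m$ calls has the order $(s^{q/2}m^{1-2q})^{p/(p-q)}$.

Let us compare with earlier work for $p=q=2$. Estimate \eqref{np} asks for $O(\ka sL)$ greedy steps. Zhang \cite{Zh} proved that $O(\ka s\log\ka)$ steps give exact recovery, and Temlyakov \cite{Te} obtained Lebesgue-type inequalities. Nesterov's method \cite{Ne} ignores sparsity and uses $O(\sqrt\ka L)$ calls.

The closest results concern Guzm\'an's problem \cite{Gu} on minimization over an $\ell_1$ ball under Euclidean regularity. It was recently settled up to logarithms in \cite{BGMM,MG,MBGM,Lo}; see \cite{Ou} for quadratics. The rate there is $m^{-3}$ for smooth functions, and \cite{Lo} also studies restarts under strong convexity in $\ell_1$. Restarting these methods from thresholded points, in the manner of \cite{JKT,Ga}, leads to $(\ka s)^{1/3}L$ calls, and to the exponents of Theorem \ref{pq}, up to logarithmic factors that involve the dimension. By \eqref{three}, a bound of this form is too large by the factor $L^{1/3}$ in the first range, and by $(\ka/s^2)^{1/3}$ in the last. The known lower bounds for the $\ell_1$ ball do not apply to $\cF_s$, since the number of nonzero coordinates of their minimizers grows with the number of calls. Lower bounds for sparse minimizers with a noisy oracle are given in \cite{ABRW}.

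The upper bounds rest on two facts. A cutting-plane procedure makes progress at a rate governed by the $\ell_1$ norm of the coefficients not yet located, and it does not need to know the current error (Lemma \ref{bd}). Moreover, this $\ell_1$ norm can be large at only a few scales (Lemma \ref{scales}). For the lower bound we divide the support among many scales, and hide each scale until the preceding one is resolved.

We count calls only. Our algorithms compute barycenters of log-concave measures, and, unlike OMP(co), they evaluate $E$ at points that need not be sparse. We do not treat randomized algorithms, and we do not know whether the factor $\log\ka$ can be removed in all cases.

\section{Conditions on $E$ and sparse vectors}\label{cond}

We write $x(j):=\lan x,\varphi_j\ran$, $\|x\|_1:=\sum_j|x(j)|$ and $x_A:=\sum_{j\in A}x(j)\varphi_j$. The symbol $\log$ denotes the logarithm to base $2$. The constants $c,C>0$ are absolute, except in \S\ref{secpq}.

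\subsection{Consequences of the conditions}
When $p=q=2$, we multiply $E$ by a constant so that $\beta=1$ and $\alpha=\ka$.

\begin{lemma}\label{basic}
Let $p=q=2$. For $y\in\Omega$ and $x,h\in H$,
$$
\|y-\bar x\|^2\le e(y)\le\tfrac14\|E'(y)\|^2,\qquad \|E'(x)\|^2\le4\ka e(x),
$$
$$
e(x+h)\le\bigl(\sqrt{e(x)}+\sqrt\ka\,\|h\|\bigr)^2 .
$$
\end{lemma}

\begin{proof}
Condition 2 at $\bar x$ gives the first inequality. At $y$ it gives $e(y)\le\lan E'(y),y-\bar x\ran-\|y-\bar x\|^2\le\frac14\|E'(y)\|^2$. Condition 1 with $x'=x-E'(x)/(2\ka)$ gives the third inequality. The last one follows from the third and Condition 1.
\end{proof}

\subsection{Thresholding}
For $y\in H$, let $J(y)$ be a set of $s$ indices that carry the largest values of $|y(j)|$.

\begin{lemma}\label{thr}
If $u\in\Sigma_s$ and $J=J(y)$, then
$$
\|y-y_J\|\le\|y-u\|,\qquad \|u_J-y\|\le\sqrt2\,\|y-u\|,\qquad \|u-u_J\|\le\sqrt2\,\|y-u\|.
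$$
\end{lemma}

\begin{proof}
The vector $y_J$ is a best approximation to $y$ from $\Sigma_s$, and $\|u_J-y\|^2=\|(u-y)_J\|^2+\|y-y_J\|^2$. This proves the first two estimates. Let $S$ be the support of $u$, $A:=S\setminus J$ and $B:=J\setminus S$. Since $|A|\le|B|$, we have $\|y_A\|\le\|y_B\|=\|(y-u)_B\|$. Hence $\|u_A\|\le\|(y-u)_A\|+\|(y-u)_B\|\le\sqrt2\|y-u\|$.
\end{proof}

\subsection{Functions that satisfy the conditions}
Our hard examples are Moreau envelopes. Smoothing a maximum of affine functions to obtain lower bounds is an idea we take from Guzm\'an and Nemirovski \cite{GN}. Given $K>0$ and a continuous convex function $F$ on $H$ that attains its minimum, let
\begin{equation}\label{env}
E(x):=\min_{y\in H}\bigl\{F(y)+K\|x-y\|^2\bigr\}.
\end{equation}
The unique minimizing $y$ is called the {\it proximal point} of $x$.

\begin{lemma}\label{moreau}
Let $y$, $y'$ be the proximal points of $x$, $x'$.

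\noindent
{\rm (i)} $E$ is convex and Fr\'echet differentiable, $E'(x)=2K(x-y)\in\partial F(y)$, $D_E(x',x)\le K\|x'-x\|^2$, and
\begin{equation}\label{breg}
D_E(x',x)=\bigl[F(y')-F(y)-\lan E'(x),y'-y\ran\bigr]+K\|(x'-y')-(x-y)\|^2 .
\end{equation}

\noindent
{\rm (ii)} $F(y)\le E(x)\le F(x)$. In particular, $\min E=\min F$, and minimizers of $F$ minimize $E$.

\noindent
{\rm (iii)} If a convex function $\tilde F$ coincides with $F$ near $y$, then its envelope has the same value and derivative at $x$ as $E$.

\noindent
{\rm (iv)} If $F-\|\cdot\|^2$ is convex and $K=\ka-1$, then Conditions 1 and 2 hold on all of $H$, with $p=q=2$ and $\alpha/\beta=\ka$.
\end{lemma}

\begin{proof}
Optimality of $y$ means that $g:=2K(x-y)\in\partial F(y)$. With $g$ in place of $E'(x)$, identity \eqref{breg} follows by expanding the squares, and its right side is nonnegative. Using $y$ as a competitor for $x'$ bounds the left side by $K\|x'-x\|^2$. This proves (i), and (ii) is immediate. Part (iii) holds because a local minimizer of a convex function is global. In (iv), the bracket in \eqref{breg} is at least $\|y'-y\|^2$. Hence $D_E(x',x)\ge\frac K{K+1}\|x'-x\|^2$.
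\end{proof}

\section{Algorithms for optimization}\label{alg}

\subsection{The basic procedure}
The procedure below uses Nesterov's coupling of a gradient step with an auxiliary point \cite{Ne,AO}. The auxiliary point is supplied by a center of gravity method. Acceleration is combined with cutting planes in \cite{BL,MBGM}, and barycenters of log-concave priors are used in \cite{GNT}. The extra variable $\mu$ lets the procedure work at an unknown scale. Random variables only serve to define integrals, so the procedure is deterministic.

\vskip .1in
\noindent
{\bf Barycentric Descent (BD):} The input consists of a point $y$, a subspace $V$ of dimension at most $d$, where $d\ge1$, real numbers $K,R,\eta_0>0$ and $n\ge1$, and an integer $T$.
\begin{itemize}
\item {\bf Step $0$:} Put $\mu_*:=16\sqrt{K/(n\eta_0)}$ and $\sigma:=1+\mu_*\sqrt d\,R$. Let $\{\psi_i\}$ be an orthonormal basis of $V$. Take independent random variables: $\xi_j$ with density $\frac12\exp(-|t|)$, $\xi_i'$ with density $\frac1{2\sigma}\exp(-|t|/\sigma)$, and $\mu$ uniform on $(0,\mu_*)$. For $g\in H$ define
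$$
X(g):=\sum_j\xi_j\lan g,\varphi_j\ran+\sum_i\xi_i'\lan g,\psi_i\ran .
$$
Set $y_0:=y$ and $\omega_0:=1$.
\item {\bf Step $t$, $1\le t\le T$:} Define $z_t\in H$ by
\begin{equation}\label{bary}
\lan g,z_t-y\ran=\frac{\Ex[\omega_{t-1}X(g)]}{\Ex[\omega_{t-1}\mu]},\qquad g\in H.
\end{equation}
Put $x_t:=y_{t-1}+(z_t-y_{t-1})/n$ and $g_t:=E'(x_t)$. Let $y_t$ be whichever of $y_{t-1}$ and $x_t-g_t/(2K)$ has the smaller value of $E$. With $\Delta_t:=E(y_{t-1})-E(y_t)$, define
$$
a_t:=\frac{g_t}{8\sqrt{\|g_t\|^2+4K\Delta_t}},\qquad Y_t:=X(a_t)-\mu\lan a_t,z_t-y\ran,
$$
$$
\omega_t:=\omega_{t-1}\exp\bigl(-(1+Y_t)_+^2\bigr).
$$
\end{itemize}
The output is $y_T$.

\vskip .1in
The series for $X(g)$ converges in $L_2$, and $\Ex X(g)^2\le(2+2\sigma^2)\|g\|^2$. Since $0<\omega_{t-1}\le1$, the right side of \eqref{bary} is a bounded linear functional, so $z_t$ exists. BD makes at most $2T+1$ calls, and $E(y_T)\le E(y)$. Here and below, an algorithm that meets a zero gradient stops and outputs the minimizer it has found.

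\subsection{Algorithms for $p=q=2$}
Let $\ka\ge2$ and $1\le s\le\sqrt\ka$. For a current point $y\in\Omega$, write $J:=J(y)$ and $G:=\|E'(y)\|$. We use two operations, neither of which increases $E$.

\vskip .1in
\noindent
{\bf Thresholded Descent (TD$_k$)}, for real $k\ge1/(8\ka)$. Replace $y$ by the output of BD with
$$
V=\spn(\{y\}\cup\{\varphi_j\}_{j\in J}),\quad d=s+1,\quad K=\ka,\quad R=2G,\quad \eta_0=\frac{G^2}{640s\ka^2},
$$
$$
n=2(\ka k)^{1/3},\qquad T=\lceil C_1(n+s\log\ka)\rceil .
$$
The absolute constant $C_1$ is fixed in Lemma \ref{td}.

\vskip .1in
\noindent
{\bf Center of Gravity (CG$_h$)}, for real $h>0$. Make $\lceil C_2s(h+\log\ka)\rceil$ steps of the classical center of gravity method on the ball
$$
B:=\{x\in\spn\{\varphi_j\}_{j\in J}:\ \|x-y_J\|\le G\}.
$$
Replace $y$ by the result if this lowers $E$. The absolute constant $C_2$ is fixed in Lemma \ref{cg}.

\vskip .1in
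We recall the guarantee for the classical method (see \cite[Theorem 2.1]{Bu}). On an $s$-dimensional convex body $B$, it finds with $T$ calls a point $x\in B$ such that
\begin{equation}\label{cog}
E(x)-\min_BE\le(1-1/\mathrm e)^{T/s}\bigl(\max_BE-\min_BE\bigr).
\end{equation}

Both of our algorithms start at $y=0$ and take $L\ge1$ as a parameter.

\vskip .1in
\noindent
{\bf Algorithm A:} With $k:=\max\{s/L,1/\ka\}$, apply TD$_k$ exactly $\lceil3400L\rceil$ times.

\vskip .1in
\noindent
{\bf Algorithm B:} With $j_0:=\lceil\log(4\ka)\rceil$, perform $10401s$ rounds. A round has three steps.
\begin{itemize}
\item {\bf Step 1:} Apply TD$_1$.
\item {\bf Step 2:} Apply CG$_{L/s}$.
\item {\bf Step 3:} For $j=j_0,j_0-1,\dots,0$, apply TD$_{2^{-j}}$ three times.
\end{itemize}

\section{Main results}

\subsection{Auxiliary lemmas}
We use standard facts about log-concave probability measures on $\mathbb R^t$, possibly supported on affine subspaces. This class is closed under products, linear images, weak limits, and normalized multiplication by a bounded positive log-concave function \cite{Bo,Pr}. A real random variable $Y$ with a log-concave law satisfies Gr\"unbaum's inequality $\mathbb P(Y\ge\Ex Y)\ge1/\mathrm e$ \cite{Gr,LV}.

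\begin{lemma}\label{bd}
Let $E$ be convex and differentiable, and let $D_E(x',x)\le K\|x'-x\|^2+\zeta$ on $H$ for some $\zeta\ge0$. Let $\eta\ge\max\{\eta_0,n\zeta\}$. Suppose that $x^*=y+v+r$, where $v\in V$, $\|v\|\le R$ and $r$ has finite support, and that $E(x^*)\le E(y)-3\eta$. If
\begin{equation}\label{Tcond}
T\ge C_0\Bigl(n+\|r\|_1\sqrt{\frac K{n\eta}}+d\log\Bigl(2+\frac{dKR^2}{\eta_0}\Bigr)+\log\frac\eta{\eta_0}\Bigr),
\end{equation}
where $C_0$ is an absolute constant, then the output of BD satisfies $E(y_T)\le E(y)-\eta$.
\end{lemma}

\begin{proof}
Assume that $E(y_T)>E(y)-\eta$, so that $\sum_t\Delta_t<\eta$. We estimate $\Ex\,\omega_T$ from both sides.

{\it The upper estimate.} The vector $(Y_1,\dots,Y_t)$ is an $L_2$ limit of linear images of log-concave vectors, so its law is log-concave. The weight $\omega_{t-1}$ is a log-concave function of this vector. Hence $Y_t$ is log-concave under the probability measure with density proportional to $\omega_{t-1}$. By \eqref{bary}, its mean under this measure is zero. Gr\"unbaum's inequality gives $\Ex\,\omega_t\le(1-\mathrm e^{-1}+\mathrm e^{-2})\Ex\,\omega_{t-1}$, and therefore
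\begin{equation}\label{up}
\ln\Ex\,\omega_T\le-T/4 .
\end{equation}

{\it The position of $x^*$.} Since $z_t-x_t=(n-1)(x_t-y_{t-1})$, convexity gives
\begin{align*}
\lan g_t,z_t-x^*\ran&\ge E(x_t)-E(x^*)+(n-1)\bigl(E(x_t)-E(y_{t-1})\bigr)\\
&=E(y_{t-1})-E(x^*)+n\bigl(E(x_t)-E(y_{t-1})\bigr).
\end{align*}
Here $E(y_{t-1})-E(x^*)\ge2\eta$, and the gradient step ensures $E(x_t)\ge E(y_t)+\|g_t\|^2/(4K)-\zeta$. Put $U_t:=n(\|g_t\|^2/(4K)+\Delta_t)$, so that $U_t\ge n\Delta_t$. Then
$$
\lan g_t,z_t-x^*\ran\ge\eta+U_t-2n\Delta_t\ge2\sqrt{\eta U_t}\,\Bigl(1-\sqrt{n\Delta_t/\eta}\Bigr).
$$
Let $\mu_0:=8\sqrt{K/(n\eta)}$. Then $2\mu_0\le\mu_*$ and $\mu_0a_t=g_t/(2\sqrt{\eta U_t})$. It follows that
\begin{equation}\label{margin}
1+\mu\lan a_t,x^*-z_t\ran\le2\sqrt{n\Delta_t/\eta},\qquad \mu_0\le\mu\le2\mu_0 .
\end{equation}

{\it The lower estimate.} Fix $\mu\in[\mu_0,2\mu_0]$. Let $Q$ be the law of $(\xi,\xi')$ under which the variables $\xi_j-\mu r(j)$ and $\xi_i'-\mu\lan v,\psi_i\ran$ are independent with density $\frac12\exp(-|t|)$. For $\lambda\ge1$ and real $a,t$,
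$$
\frac1{2\lambda}\exp\Bigl(-\frac{|t|}\lambda\Bigr)\ge\frac1\lambda\exp\Bigl(-\frac{|a|}\lambda\Bigr)\cdot\frac12\exp(-|t-a|).
$$
We use this with $\lambda=1$ for the finitely many shifted $\xi_j$, and with $\lambda=\sigma$ for the $\xi_i'$. Since $\mu\sum_i|\lan v,\psi_i\ran|\le\mu_*\sqrt dR\le\sigma$, the original law dominates $\sigma^{-d}\exp(-2\mu_0\|r\|_1-1)\,Q$.

Under $Q$, the variable $Y_t$ has mean $\mu\lan a_t,x^*-z_t\ran$ and variance at most $4\|a_t\|^2\le1/16$. By \eqref{margin}, $\Ex_Q(1+Y_t)_+^2\le4n\Delta_t/\eta+1/16$. Jensen's inequality now gives $\ln\Ex_Q\,\omega_T\ge-4n-T/16$. The interval $[\mu_0,2\mu_0]$ has probability $\frac12\sqrt{\eta_0/\eta}$. Integrating over it and comparing with \eqref{up}, we arrive at
$$
\frac{3T}{16}\le4n+1+16\|r\|_1\sqrt{\frac K{n\eta}}+d\ln\sigma+\ln\Bigl(2\sqrt{\frac\eta{\eta_0}}\Bigr).
$$
This contradicts \eqref{Tcond} when $C_0$ is large enough.
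\end{proof}

For $u\in\Sigma_s$ and $t>0$, define
\begin{equation}\label{Wdef}
W(t):=\max\{\|u_A\|_1:\ \|u_A\|^2\le5t\},\qquad w_i:=2^{-i}W(2^i)^2,\quad i\in\mathbb Z .
\end{equation}
The function $W$ is nondecreasing and $W(t)^2\le5st$. A single $w_i$ can be of order $s$. The next lemma says that their whole sum is of the same order.

\begin{lemma}\label{scales}
For every $u\in\Sigma_s$ we have $\sum_{i\in\mathbb Z}w_i\le208s$.
\end{lemma}

\begin{proof}
We may assume that $u$ has exactly $s$ nonzero coefficients, with absolute values $\gamma_1\le\dots\le\gamma_s$. Put $S_j:=\gamma_1+\dots+\gamma_j$ and $P_j:=\gamma_jS_j$, with $\gamma_0=S_0=P_0=0$. Let $m(t)$ be the number of $j\ge1$ with $P_j\le t$. Since $\gamma_j\le\gamma_j^2/\gamma_{m+1}$ for $j>m$,
$$
W(t)\le S_{m(t)}+\frac{5t}{\gamma_{m(t)+1}},
$$
where the last term is omitted for $t\ge P_s$. For the first term,
$$
\int_0^\infty\frac{S_{m(t)}^2}{t^2}\,dt=\sum_{j=1}^s\frac{S_j^2-S_{j-1}^2}{P_j}\le2s .
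$$
For the second, we use $P_j-P_{j-1}=\gamma_j^2+(\gamma_j-\gamma_{j-1})S_{j-1}$ and obtain
$$
\int_0^{P_s}\frac{dt}{\gamma_{m(t)+1}^2}=\sum_{j=1}^s\frac{P_j-P_{j-1}}{\gamma_j^2}
=s+\sum_{l=1}^s\gamma_l\sum_{j>l}\frac{\gamma_j-\gamma_{j-1}}{\gamma_j^2}\le2s,
$$
because the inner sum is at most $\sum_{j>l}(\gamma_{j-1}^{-1}-\gamma_j^{-1})\le\gamma_l^{-1}$. Thus $\int_0^\infty W(t)^2t^{-2}\,dt\le4s+100s$. By monotonicity, the integral over $[2^i,2^{i+1}]$ is at least $w_i/2$.
\end{proof}

The last auxiliary lemma describes the building block of the lower bounds. Let $I$ be a set of $N$ indices, let $1\le k<N$ and $\theta>0$, and let $j_1,\dots,j_{N-k}$ be distinct elements of $I$. Denote by $S$ the set of the remaining $k$ elements. For $1\le t\le N-k$, put
\begin{equation}\label{block}
b^t(x):=\max\Bigl\{0,\ \ 1-\frac1{N\theta}\sum_{j\in I}x(j),\ \ \max_{l\le t}\Bigl(2-\frac lN\Bigr)\frac{x(j_l)}\theta\Bigr\},
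\end{equation}
and let $b:=b^{N-k}$ and $\bar v:=\frac{N\theta}k\sum_{j\in S}\varphi_j$. These functions are convex and $(2/\theta)$-Lipschitz. The coordinate terms in \eqref{block} are told apart by their slopes rather than by additive shifts. This is what keeps the minimizer exactly sparse.

\begin{lemma}\label{blk}
{\rm (i)} We have $b(\bar v)=0$, $b(0)=1$, and $\lan\bar v,x-\bar v\ran\ge-2\|\bar v\|^2b(x)$ for all $x\in H$.

\noindent
{\rm (ii)} Let $x(j_t)\ge x(j)$ for all $j\in I\setminus\{j_1,\dots,j_t\}$, and let $|y(j)-x(j)|\le\theta/(20N)$ for all $j\in I$. Then $b^t(y)\ge2/5$, and $b=b^t$ near $y$.
\end{lemma}

\begin{proof}
By scaling we may take $\theta=1$.

(i) The two values are clear. We have $\sum_{I}x(j)\ge N(1-b(x))$ and $x(j_l)\le b(x)$ for all $l$. Hence $\sum_Sx(j)\ge N(1-2b(x))$. Multiplying by $N/k$ gives the claim, since $\|\bar v\|^2=N^2/k$.

(ii) Let $\nu:=1/(20N)$ and $M:=\max_Iy(j)$. For $j\in I\setminus\{j_1,\dots,j_t\}$ we have $y(j_t)\ge y(j)-2\nu$. Thus $\max_{l\le t}y(j_l)\ge M-2\nu$, and
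$$
b^t(y)\ge\max\{1-M,\ M-2\nu\}\ge\tfrac12-\nu\ge\tfrac25 .
$$
Now let $l>t$ and $a:=y(j_l)$. If $a\le1/5$, then $(2-l/N)a<2/5$. If $a>1/5$, then
$$
\Bigl(2-\frac tN\Bigr)y(j_t)\ge\Bigl(2-\frac lN\Bigr)a+\frac aN-4\nu>\Bigl(2-\frac lN\Bigr)a .
$$
So every term with $l>t$ is strictly smaller than $b^t$ at $y$, and hence near $y$.
\end{proof}

\subsection{Convergence rates for Algorithms A and B}
In this subsection $p=q=2$, $\ka\ge2$ and $s\le\sqrt\ka$. The function $E$ satisfies Conditions 1 and 2, but $\bar x$ need not be sparse. We fix any $u\in\Sigma_s$ and use the notation \eqref{Wdef}. We call $y\in\Omega$ {\it unfinished} if $e(y)>4e(u)$.

Let $y$ be unfinished, and write $e:=e(y)$, $J:=J(y)$, $G:=\|E'(y)\|$. Then $u\in\Omega$, and Lemmas \ref{basic} and \ref{thr} give
\begin{equation}\label{unf}
\|y-u\|\le\tfrac32\sqrt e\le\tfrac34G,\qquad \|u-u_J\|^2\le5e,\qquad \|u-u_J\|_1\le W(e).
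\end{equation}

\begin{lemma}\label{td}
If $C_1$ is large enough, TD$_k$ takes every unfinished $y$ to a point $y'$ with
$$
e(y')\le\Bigl(1-\frac\tau4\Bigr)e,\qquad \tau:=\min\Bigl\{1,\frac{ke}{W(e)^2}\Bigr\},
$$
where $\tau:=1$ if $W(e)=0$. Consequently, in a run of Algorithm A or B, TD$_k$ is applied at most $16(1+w_i/k)$ times to unfinished points with error in $(2^{i-1},2^i]$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{bd} with $\zeta=0$, $\eta:=\tau e/4$ and
$$
x^*:=y+\tau(u-y),\qquad v:=\tau(u_J-y),\qquad r:=\tau(u-u_J).
$$
By convexity, $E(x^*)\le E(y)-\frac34\tau e=E(y)-3\eta$. Also $v\in V$, and $\|v\|\le2G$ by Lemma \ref{thr}. From $W(e)^2\le5se$ and $k\ge1/(8\ka)$ we get $\tau\ge1/(40s\ka)$. Lemma \ref{basic} then shows that $\eta_0\le\eta\le G^2/16$. Hence the two logarithmic terms in \eqref{Tcond} are $O(s\log\ka)$. Finally,
$$
\|r\|_1\sqrt{\frac\ka{n\eta}}\le2\sqrt{\frac{\ka\tau W(e)^2}{ne}}\le2\sqrt{\frac{\ka k}n}\le n .
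$$
So \eqref{Tcond} holds for a suitable $C_1$, which proves the first claim.

If $2^{i-1}<e\le2^i$, the decrease $\tau e/4$ is at least $2^i/(16(1+w_i/k))$. The error never increases, so these decreases add up to at most $2^i$. This proves the second claim.
\end{proof}

\begin{lemma}\label{cg}
If $C_2$ is large enough and CG$_h$ takes $y$ to an unfinished point $y'$, then
$$
e(y')\le\max\{8\ka W(e)^2,\ 2^{-h}e\},\qquad e=e(y).
$$
\end{lemma}

\begin{proof}
The point $y$ is unfinished too. By \eqref{unf}, the ball $B$ contains $u_J$, and Lemma \ref{basic} gives $e(u_J)\le2e(u)+2\ka W(e)^2$. For $x\in B$ we have $\|x-\bar x\|\le G+\|y_J-y\|+\|y-\bar x\|\le3G$, so $e(x)\le9\ka G^2\le36\ka^2e$. By \eqref{cog}, for a suitable $C_2$,
$$
e(y')\le2e(u)+2\ka W(e)^2+2^{-h-2}e .
$$
It remains to use $2e(u)<e(y')/2$.
\end{proof}

\begin{theorem}\label{upper}
Let $p=q=2$, $\ka\ge2$, $1\le s\le\sqrt\ka$ and $L\ge1$. Let $E$ have a minimizer and satisfy Conditions 1 and 2. Then the outputs of Algorithms A and B satisfy
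\begin{equation}\label{leb}
e(\hat x)\le\max\Bigl\{2^{-L}e(0),\ \ 4\inf_{u\in\Sigma_s}e(u)\Bigr\}.
\end{equation}
The numbers of calls that they make are, respectively, at most
\begin{equation}\label{costs}
C\bigl((\ka sL^2)^{1/3}+sL\log\ka\bigr)\qquad\text{and}\qquad C\bigl(s\ka^{1/3}+sL+s^2\log^2\ka\bigr).
\end{equation}
\end{theorem}

\begin{proof}
One application of TD$_k$ makes $O((\ka k)^{1/3}+s\log\ka)$ calls. This gives the first count. Summing a geometric series, we see that a round of Algorithm B makes $O(\ka^{1/3}+L+s\log^2\ka)$ calls. This gives the second.

To prove \eqref{leb}, fix $u\in\Sigma_s$ and suppose that $\hat x$ is unfinished. Then so are all the earlier current points. We must show that $e(\hat x)\le2^{-L}e(0)$.

{\it Algorithm A.} At most $L+2\le3L$ intervals $(2^{i-1},2^i]$ meet $(2^{-L}e(0),e(0)]$. By Lemmas \ref{td} and \ref{scales}, TD$_k$ is applied at most
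$$
48L+16\cdot208\,s/k\le3376L
$$
times to points with error above $2^{-L}e(0)$. The algorithm applies it more often than that.

{\it Algorithm B.} Call a round {\it fast} if it multiplies the error by at most $2^{-L/s}$. Consider a round that is not fast. Let $e$ be the error at its start, and put $W:=W(e)$. By Lemma \ref{cg} and the monotonicity of $W(\cdot)$, the error after Step 2 is at most $8\ka W^2\le2^{j_0+1}W^2$. In particular, $W>0$.

By Lemma \ref{td}, TD$_{2^{-j}}$ multiplies the error by at most $3/4$ as long as the error exceeds $2^jW^2$. Since $(3/4)^3<1/2$, three applications improve the bound $2^{j+1}W^2$ to $2^jW^2$. Hence the round ends with an error of at most $t:=\min\{e,W^2\}$.

We claim that $W(t)^2\ge t$. This is clear if $t=e$. If $t=W^2$, take a set $A$ with $\|u_A\|_1=W$. Then $\|u_A\|^2\le t$, so $W(t)\ge W$.

Assign the round to the index $i$ for which $2^{i-1}<t\le2^i$. By the claim, $w_i>1/2$. A round assigned to $i$ starts with an error above $2^{i-1}$ and ends with an error of at most $2^i$. Hence all such rounds except the first start with an error in $(2^{i-1},2^i]$. Lemma \ref{td}, applied to Step 1, shows that there are at most $1+16(1+w_i)\le50w_i$ of them. By Lemma \ref{scales}, at most $10400s$ rounds are not fast. So at least $s$ rounds are fast, and the proof is complete.
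\end{proof}

OMP(co) minimizes $E$ exactly over the selected coordinates. If we allow that operation, Algorithm B terminates after a number of calls that does not depend on the sizes of the coefficients of $\bar x$.

\begin{rem}
Let $p=q=2$, $\ka\ge2$, $s\le\sqrt\ka$ and $E\in\cF_s$. Replace Step 2 of Algorithm B by exact minimization over $\spn\{\varphi_j\}_{j\in J}$, keeping the better point. Then the output is $\bar x$. The cost is $O(s)$ minimizations in $s$ variables and $O(s\ka^{1/3}+s^2\log^2\ka)$ calls.
\end{rem}

\begin{proof}
Take $u=\bar x$. The error after Step 2 is now at most $e(u_J)\le\ka W^2$ in every round. The argument above shows that at most $10400s$ rounds can end with a positive error.
\end{proof}

\subsection{Lower bounds for $p=q=2$}\label{seclow}
We use the resisting oracle method of Nemirovski and Yudin \cite{NY}. Consider an algorithm that makes fewer than $m$ calls. We regard its output as one more call, and add calls so that there are exactly $m$. The function $F$ is built one piece at a time. Each call $x$ is answered with the envelope \eqref{env} of the part $\tilde F$ built so far. At the end we check that $F=\tilde F$ near the proximal point of $x$ with respect to the final $F$. By Lemma \ref{moreau}(iii), all the answers are then correct for the envelope $E$ of $F$. In this subsection $K=\ka-1$, and $E$ belongs to $\cF_s$ after multiplication by a constant.

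\begin{lemma}\label{low1}
Let $\ell,k,N$ be positive integers with $\ell k\le s$, $4\ell\le L$ and $k<N\le(\ka k)^{1/3}/6$. Then $\cN(s,\ka,L)\ge\ell(N-k)$.
\end{lemma}

\begin{proof}
Define $\theta_i>0$ by $8N^2\theta_i^2/k=16^{-i}$. We will choose disjoint sets $I_1,\dots,I_\ell$ of size $N$, and on them blocks $b_i$ of the form \eqref{block} with $\theta=\theta_i$. The corresponding vectors $\bar v_i$ satisfy $\|\bar v_i\|^2=16^{-i}/8$. Put
\begin{equation}\label{Fdef}
F(x):=\|x\|^2+f(x),\qquad f(x):=\sum_{r=1}^\ell4^{-r}\max_{i\le r}4^{-i}b_i(x),
\end{equation}
and $\bar x:=\sum_i\bar v_i\in\Sigma_s$. We have $f(\bar x)=0$ and $f\ge\sum_i16^{-i}b_i$. By Lemma \ref{blk}(i),
\begin{equation}\label{gap}
F(x)-F(\bar x)\ge2\sum_i\lan\bar v_i,x-\bar v_i\ran+f(x)\ge\frac12\sum_i16^{-i}b_i(x).
\end{equation}
So $\bar x$ minimizes $F$ and $E$, and $e(0)\le f(0)<1/12$.

We divide the calls into $\ell$ stages of $N-k$ calls each. At the start of stage $i$ we choose $I_i$, disjoint from the earlier sets, so that every earlier call $x$ has $|x(j)|\le\theta_i/20$ for all $j\in I_i$. This is possible because the coefficients of each call tend to zero. At the $t$-th call $x$ of stage $i$, we let $j_t$ maximize $x(j)$ among the indices of $I_i$ not yet selected. We answer with the function $\tilde F$ obtained from \eqref{Fdef} by replacing $b_i$ with $b_i^t$, and $b_{i'}$ with $0$ for $i'>i$.

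Let $y$ be the proximal point of this call with respect to the final $F$. By Lemma \ref{moreau}(i),
$$
y=\frac K\ka\,x-\frac\phi{2\ka}\qquad\text{for some }\phi\in\partial f(y).
$$
For each $i'$, the function $f$ is Lipschitz in the variables from $I_{i'}$, with constant $\sum_{r\ge i'}4^{-r-i'}\cdot2/\theta_{i'}\le\frac83\,16^{-i'}/\theta_{i'}$. Since $\ka k\ge216N^3$,
$$
\Bigl|y(j)-\frac K\ka\,x(j)\Bigr|\le\frac{4\cdot16^{-i'}}{3\ka\theta_{i'}}=\frac{32N^2\theta_{i'}}{3\ka k}\le\frac{\theta_{i'}}{20N},\qquad j\in I_{i'}.
$$
Lemma \ref{blk}(ii), applied to $Kx/\ka$, shows that $b_i=b_i^t$ near $y$ and that $b_i(y)\ge2/5$. For $i'>i$ we have $|y(j)|\le\theta_{i'}/10$ on $I_{i'}$. Hence $b_{i'}(y)\le11/10$, and $4^{-i'}b_{i'}(y)<4^{-i}b_i(y)$. Every maximum in \eqref{Fdef} that contains $b_{i'}$ also contains $b_i$. Therefore $F=\tilde F$ near $y$.

Finally, by Lemma \ref{moreau}(ii) and \eqref{gap}, every call $x$, including the output, satisfies
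$$
e(x)\ge F(y)-F(\bar x)\ge16^{-\ell}/5>2^{-L}e(0). \qedhere
$$
\end{proof}

The second lower bound holds even when the support is known. Results of this type go back to \cite{NY}; see also \cite{OC} for the complexity in a given finite dimension. We need a form without logarithmic loss, and we derive it from the nested cubes of \cite{NY}.

\begin{lemma}\label{low2}
Let $n,\ell$ be positive integers with $n\le\min\{s,\sqrt\ka/130\}$ and $10\ell-6\le L$. Then $\cN(s,\ka,L)\ge n\ell$.
\end{lemma}

\begin{proof}
Let $\theta_i:=32^{-i}$ and $|x|_\infty:=\max_{j\le n}|x(j)|$. For each $i\le\ell$ we will choose an ordering $j_{i,1},\dots,j_{i,n}$ of $\{1,\dots,n\}$ and signs $\varepsilon_{i,t}$. Put $z_1:=0$, $z_{i+1}:=z_i-\theta_i\sum_t\varepsilon_{i,t}\varphi_{j_{i,t}}$, and
$$
F_i(x):=\|x-z_i\|^2+64n\theta_i^2\max_{t\le n}\Bigl\{\frac{|(x-z_{i+1})(j_{i,t})|}{\theta_i}-\frac t{8n}-\frac14\Bigr\},\qquad F:=\max_{i\le\ell}F_i .
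$$
The function $F-\|\cdot\|^2$ is convex and depends only on the first $n$ coordinates. So the minimizer of $F$ lies in $\Sigma_s$.

Let $\rho_i=\rho_i(x):=|x-z_{i+1}|_\infty/\theta_i$. The maximum in the definition of $F_i$ lies between $\rho_i-3/8$ and $\rho_i-1/4$. For $i'>i$ we have $|z_{i'}-z_{i+1}|_\infty\le\theta_i/16$, whence
$$
\bigl|\,\|x-z_{i'}\|^2-\|x-z_i\|^2\bigr|=|\lan z_i-z_{i'},2x-z_i-z_{i'}\ran|\le3n\theta_i^2(\rho_i+1),
$$
and $64n\theta_{i'}^2(\rho_{i'}+1)\le2n\theta_i^2(\rho_i+1)$. Thus
$$
59\rho_i-29\le\frac{F_i-F_{i'}}{n\theta_i^2}\le69\rho_i-11,\qquad i'>i .
$$
Call $F_i$ {\it active} at a point if it equals $F$ there. The last estimate has two consequences.
\begin{itemize}
\item[(a)] If $\rho_i\ge1/2$, then no $F_{i'}$ with $i'>i$ is active.
\item[(b)] If $F_i$ is active and $i<\ell$, then $\rho_i>1/8$, and so $\rho_{i+1}\ge32\rho_i-1>3$.
\end{itemize}
In particular, the indices of the active functions differ by at most one.

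We divide the calls into $\ell$ stages of $n$ calls each. At the $t$-th call $x$ of stage $i$, we let $j_{i,t}$ maximize $|(x-z_i)(j)|$ among the indices not yet selected in this stage. We let $\varepsilon_{i,t}$ be the sign of that coordinate, taking $+1$ if it vanishes. We answer with $\tilde F:=\max\{F_1,\dots,F_{i-1},F_i^t\}$, where $F_i^t$ keeps only the first $t$ terms of the maximum in $F_i$. These terms are already determined.

Let $y$ be the proximal point of $x$ with respect to $F$. We claim that $F=\tilde F$ near $y$, and that $\rho_{i'}(y)\ge1/2$ for some $i'\le i$. If all the indices active at $y$ are smaller than $i$, the first assertion is clear and the second follows from (b).

Otherwise, all the active indices are at least $i-1$. Every subgradient of $F$ at $y$ then has the form $2(y-z_i)+\phi$, with $\|\phi\|\le2\sqrt n\,\theta_{i-1}+64n\theta_{i-1}$. Therefore
$$
\Bigl\|y-z_i-\frac K\ka(x-z_i)\Bigr\|\le\frac{33n\theta_{i-1}}\ka<\frac{\theta_i}{16n}.
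$$
With $a:=K|(x-z_i)(j_{i,t})|/(\ka\theta_i)$, we obtain
$$
\frac{|(y-z_{i+1})(j_{i,t})|}{\theta_i}>a+1-\frac1{16n},\qquad
\frac{|(y-z_{i+1})(j_{i,l})|}{\theta_i}<a+1+\frac1{16n},\quad l>t .
$$
Hence $F_i=F_i^t$ near $y$, and $\rho_i(y)>1/2$. Together with (a), this proves the claim.

It follows that $E(x)\ge F(y)\ge8n\theta_\ell^2$ for every call $x$. At $z_{\ell+1}$ all $\rho_i$ are at most $1/16$, so $\min F\le F(z_{\ell+1})<0$. Since $\rho_1(0)=1$, we have $F(0)=F_1(0)\le48n\theta_1^2$, while $F\ge F_1\ge-24n\theta_1^2$. Thus $e(0)\le72n\theta_1^2$, and
$$
e(x)>\tfrac19\,2^{-10(\ell-1)}e(0)\ge2^{-L}e(0). \qedhere
$$
\end{proof}

\subsection{The complexity for $p=q=2$}
We can now prove our main result.

\begin{theorem}\label{main}
Let $p=q=2$, $s\ge1$, $\ka\ge130^2$ and $L\ge4$. Put $\ell:=\min\{s,L\}$ and
$$
\Psi:=\min\bigl\{\sqrt\ka\,L,\ \ sL+(\ka s\ell^2)^{1/3}\bigr\}.
$$
Then the deterministic complexity of the class $\cF_s$ satisfies
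$$
c\,\Psi\le\cN(s,\ka,L)\le C\,\Psi\log\ka .
$$
Moreover, $\cN(s,\ka,L)\le C\,\Psi$ in each of the following cases:
$$
{\rm (i)}\ \ s^2\ell\log^6\ka\le\ka;\qquad {\rm (ii)}\ \ L\ge s\log^2\ka;\qquad {\rm (iii)}\ \ s\ge\sqrt\ka .
$$
The same statements hold if Condition 2 is required on all of $H$.
\end{theorem}

\begin{proof}
Lemma \ref{low2}, with $n=\min\{s,\lfloor\sqrt\ka/130\rfloor\}$ and $\lfloor(L+6)/10\rfloor$ stages, gives
\begin{equation}\label{known}
\cN\ge c\min\{s,\sqrt\ka\}\,L .
\end{equation}
Nesterov's method \cite{Ne}, started at $y\in\Omega$, has error at most $C\ka\|y-\bar x\|^2/T^2\le C\ka e(y)/T^2$ after $T$ calls. Restarting it gives $\cN\le C\sqrt\ka L$. This settles the case $s\ge\sqrt\ka$.

Let $s\le\sqrt\ka$. Then both $sL$ and $(\ka s\ell^2)^{1/3}$ are at most $\sqrt\ka L$, so $\Psi\asymp sL+(\ka s\ell^2)^{1/3}$. Take
$$
\ell':=\min\{s,\lfloor L/4\rfloor\}\ge\ell/8,\qquad k:=\lfloor s/\ell'\rfloor\ge s/(2\ell'),\quad N:=\lfloor(\ka k)^{1/3}/6\rfloor .
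$$
By Lemma \ref{low1}, or trivially if $N\le k$,
$$
\cN\ge\ell'(N-k)\ge c(\ka s\ell^2)^{1/3}-2s .
$$
Together with \eqref{known}, this gives $\cN\ge c\Psi$. The functions used here satisfy Condition 2 on all of $H$.

For the upper bounds we use Theorem \ref{upper}, in which the infimum is now zero. If $L\le s\log\ka$, the first quantity in \eqref{costs} is $O(\Psi\log\ka)$. If $L\ge s\log\ka$, the second one is. In case (i), the first quantity is $O(\Psi)$ when $L\le s$, and the second is $O(\Psi)$ when $L\ge s$. In case (ii), the second is $O(\Psi)$.
\end{proof}

If $s\le\ka^{1/3}/\log^2\ka$, then case (i) holds for every $L\ge4$, and we obtain \eqref{three}.

\subsection{The complexity for $p>q$}\label{secpq}
When $p>q$, rescaling $x$ and $E$ reduces the problem to $\alpha=\beta=1$. Let $\mathcal E_m(s)$ be the infimum of $\sup_{E\in\cF_s}e(\hat x)$ over all deterministic algorithms that make at most $m$ calls. In this subsection the constants depend on $p$ and $q$.

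\begin{theorem}\label{pq}
Let $1<q\le2\le p<\infty$, $p>q$, and $\alpha=\beta=1$. For all $m\ge s\ge1$,
$$
c\bigl(s^{q/2}m^{1-2q}\bigr)^{\frac p{p-q}}\le\mathcal E_m(s)\le C\bigl(s^{q/2}m^{1-2q}\bigr)^{\frac p{p-q}} .
$$
\end{theorem}

For $s=m$ this is the rate of Nemirovski and Nesterov \cite{NN}, which uses no sparsity.

\begin{proof}
{\it The upper bound.} Since $\|\bar x\|^p\le e(0)\le\|\bar x\|^q$, we have $e(0)\le1$. Let $y\in\Omega$ and $e(y)\le\delta\le1$. Define $n=n(\delta)\ge1$ by
$$
n^{2q-1}=s^{q/2}\delta^{-(p-q)/p}.
$$
We show that $O(n)$ calls bring the error down to $3\delta/4$.

Put $\eta=\eta_0:=\delta/4$, $\zeta:=\eta/n$ and $K:=\zeta^{1-2/q}$. As in \cite{DGN}, we use the inequality $t^q\le Kt^2+\zeta$ for $t\ge0$. With $J=J(y)$, let
$$
v:=y_J-y,\quad r:=\bar x-y_J,\quad V:=\spn\{v\},\quad d:=1,\quad R:=\delta^{1/p}.
$$
By Condition 2 and Lemma \ref{thr}, $\|v\|\le R$ and $\|r\|_1\le2\sqrt{2s}\,R$. Our choice of $n$ gives $sKR^2/\eta=4^{2/q}n^3$. So \eqref{Tcond} holds with $T=\lceil Cn\rceil$. If $e(y)\le3\eta$, there is nothing to prove, since BD does not increase $E$. Otherwise Lemma \ref{bd} applies with $x^*=\bar x$ and gives $e(y_T)\le3\delta/4$.

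We repeat this with $\delta=1,\frac34,(\frac34)^2,\dots$. The numbers $n(\delta)$ grow geometrically, so the error $\delta$ is reached with $O(n(\delta))$ calls in total. This is the required estimate.

{\it The lower bound.} We use a single block \eqref{block}, with $k=s$ and $N=m+1+s\le3m$. The number $R:=\|\bar v\|=N\theta/\sqrt s\ge\theta$ is chosen below. Let $R_1:=(4p)^{1/p}R$. Let $\chi(x):=\|x\|^p$ for $\|x\|\le R_1$, and $\chi(x):=R_1^p+pR_1^{p-1}(\|x\|-R_1)$ otherwise. The function $\chi$ is convex. By the uniform convexity of $\|\cdot\|^p$ (see \cite{Ne}), there is $c_p\in(0,1]$ such that $D_\chi(y',y)\ge c_p\|y'-y\|^p$ for $\|y\|,\|y'\|\le R_1$. Put
$$
A:=2^{p-1}/c_p,\qquad \delta:=AR_1^p=4pAR^p,\qquad F:=A\chi+\delta b .
$$
By Lemma \ref{blk}(i),
\begin{equation}\label{gap2}
F(x)-F(\bar v)\ge ApR^{p-2}\lan\bar v,x-\bar v\ran+\delta b(x)\ge\tfrac12\delta b(x).
\end{equation}
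So $\bar v\in\Sigma_s$ minimizes $F$. The function $F$ is Lipschitz with constant $G:=(p+2)\delta/\theta$. Let $E$ be its envelope with $K:=10NG/\theta$. Then every $x$ is within $G/(2K)=\theta/(20N)$ of its proximal point.

We check Condition 2. Let $x,x'\in\Omega$ have proximal points $y,y'$. Then $A\chi(y)\le F(y)\le E(0)\le F(0)=\delta$, so $\|y\|\le R_1$, and likewise $\|y'\|\le R_1$. The number $a:=\|(x'-y')-(x-y)\|$ is at most $R$, and $K\ge\delta/R^2\ge AR^{p-2}$. Hence $Ka^2\ge Aa^p$, and \eqref{breg} gives
$$
D_E(x',x)\ge Ac_p\bigl(\|y'-y\|^p+a^p\bigr)\ge\|x'-x\|^p .
$$

We check Condition 1. Since $\|E'\|\le G$, we have for all $x,x'\in H$, with $t:=\|x'-x\|$,
$$
D_E(x',x)\le\min\{Kt^2,2Gt\}\le K^{q-1}(2G)^{2-q}t^q=C_3R^{p-q}s^{-q/2}N^{2q-1}t^q,
$$
where $C_3=C_3(p,q)$. We choose $R$ so that the coefficient of $t^q$ equals $1$. Then $E\in\cF_s$.

We now argue as in \S\ref{seclow}, with $m+1$ calls, the last of which is the output. At the $t$-th call $x$, we let $j_t$ maximize $x(j)$ among the indices of $I$ not yet selected, and we answer with $\tilde F:=A\chi+\delta b^t$. By Lemma \ref{blk}(ii), the answers are correct for $E$, and $b\ge2/5$ at the proximal point of each call. By \eqref{gap2},
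$$
e(\hat x)\ge\delta/5\ge cR^p\ge c\bigl(s^{q/2}m^{1-2q}\bigr)^{\frac p{p-q}}. \qedhere
$$
\end{proof}

\end{document}
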